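# Causal Replacing Traces: Sharp Off-Policy Bounds When No State Is Seen Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal Bellman equation bounds a policy's value from confounded data by backing up the worst state whenever the demonstrator departs from that policy. Locating the worst state requires data on every state. We ask what can be certified when no state is ever observed twice, given only a bound $C$ on the ratio of state occupancies. No function class, propensity model or action overlap is assumed. We determine the answer exactly. The occupancy ratio is always the conditional mean of a replacing eligibility trace bounded by $C$. Optimizing over such traces gives an interval that $n$ trajectories estimate to accuracy $O(\sqrt{C/n})$. Every valid confidence interval must cover each interior point of this interval with the nominal probability, even if confounding is ruled out. If the two policies disagree on a fraction $\delta$ of the steps and the demonstrator mixes, the width is $O(\sqrt\delta)$, uniformly in the discount factor.

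## 1 INTRODUCTION

Off-policy evaluation estimates the value of a target policy from the trajectories of a demonstrator. The value is generally not identified if the demonstrator reacts to unrecorded variables or never tries some actions. Zhang & Bareinboim (2025) bound it under both biases with a causal Bellman equation, which they solve using eligibility traces. A trace follows the demonstration while the two policies agree. At a disagreement, the update restarts from the worst state of the environment.

The restart keeps the bounds informative over long horizons, but it relies on a table of values. With images or medical records as states, each state occurs once, and the worst one may not occur at all. The trace is still computable, since it needs only the target's probabilities of the logged actions. This leads to our question: *how much can the traces certify without the table?*

The contributions are the following.

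1. We represent the occupancy ratio by a bounded replacing trace, and derive value bounds that use only the logged agreements and rewards (Thms. 1 and 2).
2. We estimate these bounds at a rate free of the state space and the horizon (Thm. 3). For deterministic targets, the computation is isotonic regression.
3. We show that no valid procedure improves on the bounds, at any instance whose states do not repeat (Thm. 4).
4. We find the worst-case width up to an absolute constant (Thm. 5).

Earlier work is discussed in Appendix A, and all proofs are in Appendix B.

**Notations.** Fix $\gamma\in(0,1)$. For a bounded sequence $a$, write $\langle a\rangle=(1-\gamma)\sum_{t\ge0}\gamma^ta_t$. Operations on sequences are termwise. The largest measure below both $\xi$ and $\xi'$ is $\xi\wedge\xi'$, and $g\cdot\xi$ is the measure with density $g$ with respect to $\xi$.

## 2 CHALLENGES OF NON-REPEATING STATES

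**Definition 1 (CMDP).** A confounded Markov decision process has a standard Borel state space $\mathcal S$, finitely many actions, and rewards in $[0,1]$. The initial state is $S_0\sim\mu$. The unobserved variables $U_0,U_1,\dots$ are i.i.d. and independent of $S_0$. For measurable $f_X,f_Y,f_S$,
$$X_t=f_X(S_t,U_t),\qquad Y_t=f_Y(S_t,X_t,U_t),\qquad S_{t+1}=f_S(S_t,X_t,U_t).$$

A known target policy $\pi$ replaces $f_X$ by an independent draw from $\pi(\cdot\mid S_t)$. We write $\mathbb E$ for expectation under the demonstrator and $\mathbb E_\pi$ under the target. The learner observes $n$ independent demonstrator trajectories and wants the normalized value $J=\mathbb E_\pi\langle Y\rangle$.

Define the *agreement*, the *uninterrupted trace* and the *disagreement rate* by
$$p_t=\pi(X_t\mid S_t),\qquad e_t=p_0\cdots p_{t-1}\ \ (e_0=1),\qquad \delta=\mathbb E\langle1-p\rangle .$$
For finite $\mathcal S$, the lower bound of Zhang & Bareinboim (2025) solves
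$$\underline V(s)=\mathbb E\Big[p_0\big(Y_0+\gamma\underline V(S_1)\big)+(1-p_0)\,\gamma\min_{s'}\underline V(s')\ \Big|\ S_0=s\Big].\tag{1}$$
Without the restart, one is left with the trajectory-level bounds of Robins (1989) and Manski (1990):
$$\mathbb E\langle epY\rangle\le J\le1-\mathbb E\langle ep(1-Y)\rangle.\tag{2}$$

**Definition 2 (Non-repeating).** A CMDP is *non-repeating* if, almost surely, all states occurring in two independent demonstrator trajectories are distinct, both within and across the trajectories.

Any CMDP becomes non-repeating when continuous sensor noise is appended to its states. We will see that nothing beyond Eq. (2) can then be certified without a further assumption. We use the standard coverage assumption of offline learning, imposed on states only. Let $d(B)=\mathbb E\langle\mathbb 1_{S\in B}\rangle$ and $d_\pi(B)=\mathbb E_\pi\langle\mathbb 1_{S\in B}\rangle$.

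**Definition 3 (Coverage).** For $C\ge1$ and $\kappa\in[0,1]$, a CMDP is *$(C,\kappa)$-covered* if $(d_\pi\wedge Cd)(\mathcal S)\ge1-\kappa$.

For $\kappa=0$ this says $d_\pi\le Cd$, and for $\kappa=1$ it says nothing. Consider a gridworld whose state is a cell together with sensor noise that depends only on that cell. If the demonstrator's occupancy of every cell is at least $1/C$, the gridworld is $(C,0)$-covered for every target.

**Example 1.** States are i.i.d. uniform on $[0,1]$ and rewards are independent fair coins, whatever the actions. The target plays a fixed action. The demonstrator departs from it independently at each step with probability $\delta$.

At the population level, Eq. (1) and its upper analogue give an interval for $J$ of width $\delta$. The interval in Eq. (2) has width $\delta/(1-\gamma+\gamma\delta)$, which tends to $1$ as $\gamma\to1$. Reweighting the logged rewards by arbitrary weights in $[0,C]$ with mean one gives the whole of $[0,1]$ when $C\ge2$. Thus neither traces nor reweighting is informative alone. We show below that the width that can be certified is about $\sqrt{2(C-1)\delta}$.

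## 3 CAUSAL REPLACING TRACES

Throughout, set $p_{-1}=w_{-1}=1$.

**Definition 4 (Admissible trace).** A sequence $w$ is *admissible* for a trajectory if
$$p_{t-1}w_{t-1}\le w_t\le C\qquad\text{for all }t\ge0 .$$
It may depend on the entire trajectory, including the future.

An admissible trace can rise at any time, but it can fall only through disagreement. The smallest one is $e$.

The occupancy ratio evaluated along a trajectory is generally not admissible, because it falls when a heavily weighted path merges with a lightly weighted one. An accumulating trace can reproduce the ratio in conditional mean, but it can exceed $C$. A trace that is partly replaced by $C$ at each step has neither defect.

**Theorem 1 (Trace Representation).** *For every CMDP and every $C\ge1$, there is a measurable $\theta:\mathcal S\to[0,1]$ such that the admissible trace*
$$W_t=\big(1-\theta(S_t)\big)\,p_{t-1}W_{t-1}+\theta(S_t)\,C,\qquad W_{-1}=1,\tag{3}$$
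*satisfies $\mathbb E\langle W\,\mathbb 1_{S\in B}\rangle=(d_\pi\wedge Cd)(B)$ for every measurable $B$.*

The learner does not know $\theta$, so it takes the worst trace on each trajectory. Define
$$\varphi_m=\min_{w\text{ admissible}}\big\langle w\,(pY-m)\big\rangle,\qquad \underline J=\max_{m\in[0,1]}\big\{(1-\kappa)m+\mathbb E\varphi_m\big\}.\tag{4}$$
Let $\overline J$ be one minus the value of $\underline J$ computed with rewards $1-Y$. The scalar $m$ is a multiplier for the total weight. It takes over the role of the worst-state value in Eq. (1), and it is the only quantity shared between trajectories.

**Theorem 2 (Causal Trace Bounds).** *In every $(C,\kappa)$-covered CMDP, $\underline J\le J\le\overline J$.*

For $\kappa=1$ the maximum is at $m=0$, and we recover Eq. (2). For $(C,\kappa)=(1,0)$ we recover the single-stage Manski interval, of width $\delta$.

The minimization in Eq. (4) is easy to carry out.

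**Proposition 1.** *Let $m\in[0,1]$.*

*(i) Truncating a trajectory by setting $p_t=0$ for $t\ge H$ lowers $\varphi_m$ by an amount in $[0,C\gamma^H]$. For the truncated trajectory, put $G_H=-m/(1-\gamma)$ and*
$$G_t=\min_{t<k\le H}\Big\{\sum_{j=t}^{k-1}\gamma^{j-t}p_t\cdots p_{j-1}(p_jY_j-m)+\gamma^{k-t}G_k\Big\}.$$
*Then $\varphi_m=(1-\gamma)\min_{0\le k\le H}\big\{\sum_{j<k}\gamma^je_j(p_jY_j-m)+C\gamma^kG_k\big\}$.*

*(ii) Suppose $\pi$ is deterministic. Cut the trajectory into runs, ending a run at each step with $p_t=0$. On each run, let $\widehat Y$ be the nonincreasing least-squares fit to $pY$ with weights $\gamma^t$. Then*
$$\varphi_m=\langle e(pY-m)\rangle-\big\langle(C-e)(m-\widehat Y)^+\big\rangle .$$

> **Algorithm 1: Causal Replacing Traces**
>
> **Input:** $n$ trajectories, the target $\pi$, the constants $C,\kappa$, and a level $\alpha$.
>
> 1. Reduce each trajectory to its sequence $(p_t,Y_t)$.
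> 2. Maximize the concave function $(1-\kappa)m+\frac1n\sum_i\varphi^{(i)}_m$ over $m\in[0,1]$. Call the value $\underline J_n$.
> 3. Repeat with rewards $1-Y$, and let $\overline J_n$ be one minus the value.
> 4. Return $[\underline J_n-\varepsilon_n,\ \overline J_n+\varepsilon_n]$, where $\varepsilon_n=2\sqrt{C\log(8/\alpha)/n}$.

**Theorem 3.** *For any law of the sequence $(p_t,Y_t)$ and any $n$, with probability at least $1-\alpha$,*
$$|\underline J_n-\underline J|\le\varepsilon_n\quad\text{and}\quad|\overline J_n-\overline J|\le\varepsilon_n .$$
*Hence Alg. 1 covers $J$ with probability at least $1-\alpha$ in every $(C,\kappa)$-covered CMDP.*

The algorithm uses the states only to evaluate $\pi$. The guarantee therefore survives when part of the state is hidden, for instance a persistent confounder. In that case $\pi$ must depend only on the observed part, and coverage must hold for the full state.

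## 4 OPTIMALITY AND WIDTH OF THE BOUNDS

Eq. (4) discards the states and lets the trace see the future, so it may look wasteful. In fact it loses nothing.

**Theorem 4 (Optimality).** *Fix $n$, $\alpha$, $\pi$, and the state and action spaces. Let $\widehat I$ be a possibly randomized interval computed from $n$ complete trajectories, states included. Suppose $\widehat I$ covers $J$ with probability at least $1-\alpha$ in every $(C,\kappa)$-covered CMDP whose demonstrator is a deterministic function of the state. Then, in every non-repeating CMDP,*
$$P(v\in\widehat I)\ge1-\alpha\qquad\text{for all }v\in(\underline J,\overline J).$$
*In particular, the expected length of $\widehat I$ is at least $(1-\alpha)(\overline J-\underline J)$.*

Thms. 3 and 4 together identify $[\underline J,\overline J]$ as the exact limit of valid inference, instance by instance. There are two further consequences.

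- A deterministic demonstrator is unconfounded. Possible lack of action overlap thus accounts for the entire interval, and allowing confounding costs nothing more.
- Taking $\kappa=1$ shows that, without coverage, the improvement of Eq. (1) over Eq. (2) cannot be certified at any sample size.

It remains to see when the interval is narrow. Let $V(s)=\mathbb E[\sum_t\gamma^tY_t\mid S_0=s]$ be the demonstrator's value function, and let $\Delta=\sup V-\inf V$. If the demonstrator's $k$-step state distributions from any two states are within $1/2$ in total variation, then $\Delta\le2k$ for every $\gamma$. The algorithm does not need to know $\Delta$.

**Theorem 5 (Square-Root Law).** *In every CMDP and for every $\gamma\in(0,1)$,*
$$\overline J-\underline J\le\kappa+11\sqrt{(1+\Delta)\,\delta\,C\log(1+C)}.\tag{5}$$
*Conversely, let $\kappa=0$. For every $C\ge2$ and integer $k\ge1$, there are discount factors and non-repeating CMDPs with $d_\pi=d$, $\Delta\le k$ and arbitrarily small $\delta>0$, in which*
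$$\overline J-\underline J\ge c_0\sqrt{k\,\delta\,C\log(1+C)} .$$
*Here $c_0>0$ is an absolute constant.*

In the running example the constant can be computed.

**Proposition 2.** *In Example 1, with $\kappa=0$ and fixed $C>1$,*
$$\lim_{\gamma\to1}(\overline J-\underline J)=(1+o(1))\sqrt{2(C-1)\delta}\qquad\text{as }\delta\to0 .$$

In this example, exact knowledge of the observational law confines $J$ to an interval of width $\delta$. Yet no finite sample certifies a width below order $\sqrt\delta$ as $\gamma\to1$.

## 5 CONCLUSION

When states do not repeat, the worst-state backup is replaced by the worst replacing trace, and the resulting interval is the best that coverage can justify. Its width does not grow with the horizon when the demonstrator mixes.

Three limitations should be kept in view. The constants $C$ and $\kappa$ are assumed rather than estimated. Thm. 4 does not apply to learners who know the propensities or have a correct function class. Finally, the interval always contains the demonstrator's own value, since $w\equiv1$ is admissible. It can limit the loss from switching policies, but it cannot prove a gain.

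## A RELATED WORK

**Partial Identification and Sensitivity Analysis** The bounds in Eq. (2) descend from Robins (1989) and Manski (1990); see Cornish et al. (2023) for a longitudinal treatment. Zhang & Bareinboim (2025) introduced Eq. (1), and their inequality between the agreeing transitions and the target's transitions is the starting point of Thm. 1. Alvarez & Ferrando (2026) prove sharpness of such recursions for finite state spaces, a finite horizon and a known observational law. Li, Zhang & Bareinboim (2025) handle images using a neural network and a sampled approximation to the worst state. Kallus & Zhou (2020), Bruns-Smith & Zhou (2023) and Kausik et al. (2024) obtain bounds by restricting the strength of confounding. The present bounds leave that strength unrestricted and hold in finite samples on arbitrary state spaces.

**Off-Policy Evaluation under Coverage** Methods based on occupancy ratios or sample reweighting need a function class that captures the ratio or the value function (Liu et al., 2018; Jiang & Huang, 2020; van der Laan & Kallus, 2026; Li & Jiang, 2026). Foster et al. (2022) and Jia et al. (2024) show that coverage and value realizability do not suffice in the worst case. Thms. 3 and 4 concern a learner with no function class, and give the exact residual uncertainty at each non-repeating instance. If $\Delta$ is known in advance and $\kappa=0$, the performance-difference argument of imitation learning (Ross et al., 2011) gives width $O((1+\Delta)C\delta)$. Thms. 4 and 5 show that lacking this knowledge costs a square root.

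**Eligibility Traces and Other Tools** Products of target probabilities appear in Tree Backup (Precup et al., 2000). Replacing traces are due to Singh & Sutton (1996), and Eq. (3) has the form of a Dutch trace (van Seijen & Sutton, 2014). Representing a state weighting as the conditional mean of an accumulating trace is the idea of emphatic TD (Sutton et al., 2016). The new point in Thm. 1 is that the trace can keep the same bound as the ratio, without propensities.

The scalar dual in Eq. (4) extends the formula of Rockafellar & Uryasev (2000) for conditional value-at-risk. Prop. 1(ii) uses a classical property of isotonic regression (Barlow et al., 1972). The resampling step in Thm. 4 follows Barber (2020), in the tradition of Bahadur & Savage (1956) and Robins & Ritov (1997). Lemma 2 adapts the exponential method for queues (Kingman, 1964). We know of no earlier exact characterization of the policy values that confounded trajectories can exclude under coverage alone.

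## B PROOFS

Arguments for lower bounds apply to upper bounds after replacing $Y$ by $1-Y$.

**Theorem 1 (Trace Representation).** *For some $\theta$, the trace in Eq. (3) has weighted occupancy $d_\pi\wedge Cd$.*

*Proof.* Let $T_b$ and $T_\pi$ be the state kernels of the demonstrator and the target. With $X=f_X(s,U)$, define
$$K(s,B)=\mathbb E\big[\pi(X\mid s)\,\mathbb 1\{f_S(s,X,U)\in B\}\big].$$
Clearly $K\le T_b$. Also $K\le T_\pi$, because
$$T_\pi(s,B)=\mathbb E\sum_x\pi(x\mid s)\,\mathbb 1\{f_S(s,x,U)\in B\}$$
and $K$ retains only the term $x=X$.

Consider the monotone map $\mathcal A\xi=(1-\gamma)\mu+\gamma\,\xi K$ on finite measures. The flow equations
$$d=(1-\gamma)\mu+\gamma\, dT_b,\qquad d_\pi=(1-\gamma)\mu+\gamma\, d_\pi T_\pi$$
give $\mathcal Ad_\pi\le d_\pi$ and, since $C\ge1$, $\mathcal A(Cd)\le Cd$. Hence $\nu=d_\pi\wedge Cd$ satisfies $\mathcal A\nu\le\nu\le Cd$.

Let $\theta\in[0,1]$ be the density of $\nu-\mathcal A\nu$ with respect to $Cd-\mathcal A\nu$. Then
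$$\nu=(1-\theta)\cdot\mathcal A\nu+C\theta\cdot d.\tag{6}$$

Define $W$ by Eq. (3). By induction it is admissible, and $W_t$ is a function of $S_0,U_0,\dots,U_{t-1}$. Therefore $\mathbb E[W_tp_t\,g(S_{t+1})]=\mathbb E[W_t\,(Kg)(S_t)]$ for bounded measurable $g$.

Put $\xi(B)=\mathbb E\langle W\mathbb 1_{S\in B}\rangle$. Summing over time gives
$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\big[p_{t-1}W_{t-1}\,g(S_t)\big]=(\mathcal A\xi)(g).$$
By Eq. (3), $\xi$ also solves Eq. (6). Thus $\xi-\nu=\gamma(1-\theta)\cdot\big((\xi-\nu)K\big)$. In total variation norm, $\|\xi-\nu\|\le\gamma\|\xi-\nu\|$, so $\xi=\nu$. $\square$

**Theorem 2 (Causal Trace Bounds).** *Coverage implies $\underline J\le J\le\overline J$.*

*Proof.* With $X=f_X(s,U)$, let
$$r(s)=\mathbb E\big[\pi(X\mid s)f_Y(s,X,U)\big],\qquad r_\pi(s)=\mathbb E\sum_x\pi(x\mid s)f_Y(s,x,U).$$
Rewards are nonnegative, so $0\le r\le r_\pi$. Take $W$ and $\nu$ as above. Coverage gives $\mathbb E\langle W\rangle=\nu(\mathcal S)\ge1-\kappa$. Since $W$ is admissible, every $m\in[0,1]$ satisfies
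$$(1-\kappa)m+\mathbb E\varphi_m\le\mathbb E\langle WpY\rangle=\nu(r)\le d_\pi(r_\pi)=J .$$
The first equality uses the independence of $U_t$ from $(W_t,S_t)$. $\square$

**Proposition 1.** *The minimum $\varphi_m$ is given by the recursion for $G$, and by isotonic regression for deterministic targets.*

*Proof.* (i) Truncation enlarges the admissible set and lowers the rewards, so it cannot raise $\varphi_m$. After truncation, it is optimal to take $w_t=C$ for $t\ge H$. Such a trace is admissible for the original trajectory, where its objective is larger by at most $C\gamma^H$.

The admissible traces are exactly the sequences
$$w_t=(1-\theta_t)\,p_{t-1}w_{t-1}+C\theta_t,\qquad\theta_t\in[0,1].\tag{7}$$
The objective is affine in each of $\theta_0,\dots,\theta_{H-1}$ separately, so some minimizer has all $\theta_t\in\{0,1\}$. That trace resets to $C$ at certain times and is multiplied by the agreements in between. The recursion minimizes over the next reset time.

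(ii) The trace $e$ equals $1$ on the first run and $0$ afterwards. The admissible traces are $w=e+(C-e)u$, where $u\in[0,1]$ is nondecreasing on each run, with no constraint between runs. On a run, $u$ is a mixture of indicators of suffixes, including the empty suffix. So it suffices to minimize over suffixes $I$.

For $\epsilon>0$, the sequence $\widehat Y-\epsilon\mathbb 1_I$ is nonincreasing. Optimality of the fit then gives $\sum_I\gamma^t(p_tY_t-\widehat Y_t)\ge0$. Equality holds for the suffix $I=\{\widehat Y<m\}$, because small perturbations of both signs are then feasible. Hence
$$\sum_I\gamma^t(p_tY_t-m)\ge\sum_I\gamma^t(\widehat Y_t-m)\ge-\sum_{\text{run}}\gamma^t(m-\widehat Y_t)^+,$$
with equality for that suffix. Summing over runs proves the formula. $\square$

The next lemma supplies a worst-case trace.

**Lemma 1.** *Fix any law of $(p_t,Y_t)_{t\ge0}$, and let $m^*$ attain the maximum in Eq. (4). There are random variables $R$ and $M$, both functions of this sequence, such that:*

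*(a) on each trajectory, $(R,M)=(\langle wpY\rangle,\langle w\rangle)$ for some admissible $w$;*

*(b) $\varphi_{m^*}=R-m^*M$;*

*(c) $1-\kappa\le\mathbb EM\le1$ and $\mathbb ER=\underline J$.*

*Proof.* The admissible set is convex and compact in the product topology. The pairs in (a) therefore form a compact convex subset of the plane. It follows that $\varphi_m$, defined for all real $m$, is concave and $C$-Lipschitz. It is measurable, being an infimum over the rational, eventually constant sequences $\theta$ in Eq. (7).

The left and right derivatives of $\varphi_m$ at $m^*$ are $-M^-$ and $-M^+$, where $M^-\le M^+$ are the extreme values of $\langle w\rangle$ among minimizers. In particular, $M^\pm$ are measurable. By bounded convergence, these derivatives commute with $\mathbb E$.

We have $\mathbb EM^+\ge1-\kappa$. For $m^*<1$ this follows from the optimality of $m^*$. For $m^*=1$ it holds because $w\equiv C$ is a minimizer. There are now two cases.

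- If $\mathbb EM^-\le1-\kappa$, let $M$ be a fixed convex combination of $M^-$ and $M^+$ with mean $1-\kappa$.
- Otherwise, the objective in Eq. (4) has negative left derivative, which forces $m^*=0$. The smallest trace $e$ is then a minimizer. Take $M=M^-=\langle e\rangle\le1$.

Set $R=\varphi_{m^*}+m^*M$. The set of minimizers is convex, so (a) and (b) hold. In both cases $m^*\,\mathbb EM=m^*(1-\kappa)$, which gives $\mathbb ER=\underline J$. $\square$

**Theorem 3.** *Both endpoints are estimated within $\varepsilon_n$ with probability at least $1-\alpha$.*

*Proof.* Taking $m=0$ and taking $w\equiv1$ show that the population and empirical endpoints all lie in $[0,1]$. We may thus assume $\varepsilon_n\le1$.

Take $R,M$ from Lemma 1. Both $R$ and $M-R$ lie in $[0,C]$ and have mean at most $1$, so their variances are at most $C$. Put $\ell=\log(8/\alpha)$. By Bernstein's inequality, with probability at least $1-\alpha/2$, both sample means are within
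$$\sqrt{2C\ell/n}+2C\ell/(3n)\le\varepsilon_n$$
of their expectations. On this event the same accuracy holds, for all $m\in[0,1]$ at once, for
$$F_m=(1-\kappa)m+(1-m)R-m(M-R).$$

By Lemma 1, $(1-\kappa)m+\varphi_m\le F_m$ and $\mathbb EF_m\le\underline J$, with equality in both at $m^*$. The inequalities give $\underline J_n\le\underline J+\varepsilon_n$. The equalities give $\underline J_n\ge\underline J-\varepsilon_n$. A union bound includes the upper endpoint. $\square$

**Theorem 4 (Optimality).** *In a non-repeating CMDP, a valid interval contains each $v\in(\underline J,\overline J)$ with probability at least $1-\alpha$.*

*Proof.* Draw a pool of $N$ independent trajectories $(s^i_t,x^i_t,y^i_t)$, with agreements $p_t^i$. Almost surely all their states are distinct. Let $E_N$ be the event that $\underline J_N<v<\overline J_N$. By Thm. 3, $P(E_N)\to1$.

On $E_N$ we build a covered CMDP of value $v$ whose demonstrator replays a random member of the pool. We then compare its data with the true data.

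*Stage 1: the replay model.* Apply Lemma 1 to the empirical law of the pool, once with rewards $y$ and once with rewards $1-y$. This gives admissible traces $\underline w^i$ and $\overline w^i$. For $c\in[0,1]$, put
$$w^i=(1-c)\underline w^i+c\,\overline w^i,\qquad \bar M=\frac1N\sum_i\langle w^i\rangle\in[1-\kappa,1].$$
The traces $w^i$ are admissible. Since $\mu$ has no atoms, we can choose a state $\bot$ outside the pool. Define a CMDP as follows.

- The initial law $\mu'$ is uniform on $\{s_0^i\}$, and the demonstrator plays $x_t^i$ at $s_t^i$.
- At $s^i_t$, the action $x_t^i$ pays $y_t^i$ and leads to $s^i_{t+1}$.
- At $s^i_t$, any other action pays $c$ and leads to a fresh draw from a law $\eta$, chosen below.
- States outside the pool are absorbing and pay $c$. The demonstrator plays a fixed action there.

The demonstrator is a deterministic function of the state. Its occupancy is $d'(s_t^i)=(1-\gamma)\gamma^t/N$. We choose $\eta$ so that the target's occupancy is the probability measure
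$$\xi(s_t^i)=w_t^i\,d'(s_t^i),\qquad\xi(\bot)=1-\bar M .$$

Let $K'$ be the kernel that sends $s_t^i$ to $s_{t+1}^i$ with mass $p_t^i$ and fixes $\bot$. Put $\iota=\xi-(1-\gamma)\mu'-\gamma\,\xi K'$. By admissibility,
$$\iota(s_t^i)=(w_t^i-p^i_{t-1}w^i_{t-1})\,d'(s_t^i)\ge0,\qquad\iota(\bot)=(1-\gamma)(1-\bar M)\ge0 .$$
The total mass of $\iota$ is $\gamma q$, where $q=\sum_{i,t}\xi(s_t^i)(1-p_t^i)$. Take $\eta=\iota/(\gamma q)$, or any law if $q=0$.

The target's kernel $T'_\pi$ satisfies $\xi T'_\pi=\xi K'+q\eta$. Hence $\xi=(1-\gamma)\mu'+\gamma\,\xi T'_\pi$. This flow equation has a unique solution, so $\xi$ is the target's occupancy.

The model is $(C,\kappa)$-covered, because $(\xi\wedge Cd')(\mathcal S)=\bar M$. Its target value is
$$c+\frac1N\sum_i\big\langle w^ip^i(y^i-c)\big\rangle .$$
This expression is continuous in $c$. It equals $\underline J_N$ at $c=0$ and $\overline J_N$ at $c=1$. On $E_N$, some $c$ therefore gives the value $v$.

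*Stage 2: resampling.* Data from the replay model are $n$ draws with replacement from the pool. For each pool in $E_N$, validity implies that $\widehat I$ applied to these draws contains $v$ with probability at least $1-\alpha$.

The sampled indices are distinct except with probability at most $n^2/(2N)$. Given distinct indices, and averaging over the pool, the draws are $n$ independent trajectories of the original CMDP. Consequently,
$$(1-\alpha)P(E_N)\le P(v\in\widehat I)+\frac{n^2}{2N}.$$
Let $N\to\infty$. Integrating over $v$ gives the bound on the expected length. $\square$

For Thm. 5 we must control rewards weighted by a trace that sees the future. Write $\nabla a_t=a_t-a_{t-1}$. Let $v_0$ be the midpoint of the range of $V$, and put $y_0=(1-\gamma)v_0\in[0,1]$.

**Lemma 2.** *Let $D_t=Y_t-y_0$ for all $t$, or $D_t=y_0-Y_t$ for all $t$. Fix $\beta\in(0,1/5]$ and put $b=(1+\Delta)\log(1+C)/\beta$. There is a random variable $O\ge0$ with $\mathbb EO\le\beta/C$ such that, on every trajectory,*
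$$\langle aD\rangle\le\beta\langle a\rangle+b\,\langle(\nabla a)^+\rangle+A\,O$$
*for every $A\ge0$ and every sequence $a_t\in[0,A]$ with $a_{-1}=0$.*

*Proof.* Feed the increments $z_t=D_t-\beta$ into a buffer of size $b$ and record the overflow:
$$Q_0=0,\qquad Q_{t+1}=\min\{b,(Q_t+z_t)^+\},\qquad o_t=(Q_t+z_t-b)^+ .$$
Put $O=\langle o\rangle$.

*The pathwise bound.* We have $z_t\le Q_{t+1}-Q_t+o_t$. The sequence $\tilde a_t=\gamma^ta_t$ starts from $\tilde a_{-1}=0$ and tends to $0$, so its total decrease equals its total increase. Summation by parts gives
$$\sum_{t\ge0}\tilde a_t(Q_{t+1}-Q_t)=\sum_{t\ge0}Q_{t+1}(\tilde a_t-\tilde a_{t+1})\le b\sum_{t\ge0}(\nabla\tilde a_t)^+\le b\sum_{t\ge0}\gamma^t(\nabla a_t)^+ .$$
The claimed inequality follows.

*The mean overflow.* Put $\lambda=\beta/(1+\Delta)$ and $g(u)=\exp(\lambda u)-1-\lambda u$. This function is convex and nonnegative, with $g(0)=g'(0)=0$ and $g'(b)=\lambda C$. Hence
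$$g(Q_{t+1})+\lambda C\,o_t\le g(Q_t+z_t).$$

Write $\Lambda_t=\exp(\lambda Q_t)$. We have $|Q_{t+1}-Q_t|\le|z_t|\le6/5$ and $\lambda\le1/5$. Taylor's theorem therefore gives
$$g(Q_t+z_t)\le g(Q_t)+g'(Q_t)z_t+\lambda^2\Lambda_t,\qquad|g'(Q_{t+1})-g'(Q_t)|\le2\lambda^2\Lambda_t .$$
Moreover $\sum_t\gamma^t\big(g(Q_t)-g(Q_{t+1})\big)\le0$, since $g\ge0=g(Q_0)$. Using $g'(Q_t)=\lambda(\Lambda_t-1)$, we obtain
$$\lambda C\,\mathbb EO\le\mathbb E\langle g'(Q)D\rangle+(\lambda^2-\lambda\beta)\,\mathbb E\langle\Lambda\rangle+\lambda\beta.\tag{8}$$

Let $h_t=\pm(V(S_t)-v_0)$, with the same sign as in $D_t=\pm(Y_t-y_0)$. Then $|h_t|\le\Delta/2$. By the demonstrator's Bellman equation, $D_t+\gamma h_{t+1}-h_t$ has mean zero given $S_0,U_0,\dots,U_{t-1}$. These variables determine $Q_t$. Summation by parts, with $g'(Q_0)=0$, now gives
$$\mathbb E\langle g'(Q)D\rangle=(1-\gamma)\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\big[\big(g'(Q_{t+1})-g'(Q_t)\big)h_{t+1}\big]\le\Delta\lambda^2\,\mathbb E\langle\Lambda\rangle .$$
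Substitute this into Eq. (8). The terms in $\Lambda$ cancel because $(1+\Delta)\lambda=\beta$, leaving $\mathbb EO\le\beta/C$. $\square$

**Theorem 5 (Square-Root Law).** *Eq. (5) holds, and its square-root term is tight up to an absolute constant.*

*Proof. Upper bound.* Put $s=\sqrt{(1+\Delta)\delta C\log(1+C)}$. The width is at most $1$, so we may assume $s\le1/5$.

Take $R,M$ from Lemma 1 and, on each trajectory, a trace $w$ realizing them. Admissibility gives $(\nabla w_t)^-\le C(1-p_{t-1})$. Also $\langle\nabla w\rangle=(1-\gamma)(M-1)$. Thus
$$\langle|\nabla w|\rangle\le\Gamma:=(1-\gamma)(M-1)+2C\langle1-p\rangle,\qquad\mathbb E\Gamma\le2C\delta .$$

Apply Lemma 2 to $a=(w-1)^+$ with $D=y_0-Y$, and to $a=(1-w)^+$ with $D=Y-y_0$. Call the two overflows $O_1$ and $O_2$. Adding the inequalities and using $\langle|w-1|\rangle\le M+1$,
$$\big\langle(1-w)(Y-y_0)\big\rangle\le\beta(M+1)+b\,\Gamma+(C-1)O_1+O_2 .$$
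The right side has expectation at most $3\beta+2s^2/\beta$. On the other hand,
$$R\ge\langle wY\rangle-C\langle1-p\rangle=\langle Y\rangle+y_0(M-1)-\big\langle(1-w)(Y-y_0)\big\rangle-C\langle1-p\rangle .$$

Combine the last two displays and take expectations. Choose $\beta=s$, or let $\beta\downarrow0$ if $s=0$. Since $C\delta\le s^2/\log2\le s/2$, we get
$$\underline J\ge\mathbb E\langle Y\rangle-y_0\kappa-5.5\,s .$$
Replacing $Y$ by $1-Y$ preserves $\Delta$ and replaces $y_0$ by $1-y_0$. Hence $\overline J\le\mathbb E\langle Y\rangle+(1-y_0)\kappa+5.5\,s$, and Eq. (5) follows.

*Tightness.* Divide time into blocks of $k\ell$ steps. Each block uses $\ell$ independent fair coins, and each coin is paid as the reward for $k$ consecutive steps. The state records the position in the block, the current coin, the block's running coin sum, and a fresh uniform label. Actions have no effect. This CMDP is non-repeating, with $d_\pi=d$ and $J=1/2$. Rewards $k$ or more steps ahead have conditional mean $1/2$, so $\Delta\le k$.

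Call a block *bad* if its coin sum lies in the lowest $1/C$ of the binomial distribution. Ties are randomized through $U_t$ so that this has probability exactly $1/C$. The target plays a fixed action, and the demonstrator departs from it only at the last step of each bad block.

The trace that equals $C$ on bad blocks and $e$ elsewhere is admissible. As $\gamma\to1$,
$$\delta\to\frac1{Ck\ell},\qquad\mathbb E\langle w\rangle\to1,\qquad\mathbb E\langle wY\rangle\to\bar y_\ell:=\mathbb E[\text{block mean}\mid\text{bad}].$$
Eq. (4) gives $\limsup_{\gamma\to1}\underline J\le\bar y_\ell$, and Thm. 2 gives $\overline J\ge1/2$.

By the central limit theorem and uniform integrability, $\sqrt\ell\,(1/2-\bar y_\ell)\to a_C/2$ as $\ell\to\infty$. Here $a_C$ is the mean of a standard normal variable conditioned on its upper $1/C$ tail. On $[2,\infty)$, $a_C$ is positive, continuous and asymptotic to $\sqrt{2\log C}$. It is therefore at least a constant multiple of $\sqrt{\log(1+C)}$. Taking $\ell$ large and then $\gamma$ close to $1$ proves the claim. $\square$

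**Proposition 2.** *In Example 1, the limiting width is $(1+o(1))\sqrt{2(C-1)\delta}$.*

*Proof.* The runs are i.i.d., with length $\tau$ satisfying $P(\tau>j)=(1-\delta)^j$. The first run contributes $O((1-\gamma)C/\delta)$ to $\mathbb E\varphi_m$. On each later run, the minimizing trace equals $C$ on the best suffix and $0$ before it, as in the proof of Prop. 1. The last step of a run has $p_tY_t=0$.

Read a run backwards from its penultimate step, and define
$$Z_m=\max_{0\le j<\tau}\ \sum_{i=1}^j(m-Y_i),$$
where the $Y_i$ are fair coins independent of $\tau$. Since $(1-\gamma)/(1-\mathbb E\gamma^\tau)\to\delta$, dominated convergence gives
$$\mathbb E\varphi_m\to-C\delta\,(m+\mathbb EZ_m)\qquad(\gamma\to1).$$
The convergence is uniform in $m$ because these functions are $C$-Lipschitz. Thus
$$\lim_{\gamma\to1}\underline J=\sup_{0<m\le1}\big\{m-C\delta\,(m+\mathbb EZ_m)\big\}.\tag{9}$$

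Put $\delta'=-\log(1-\delta)$. By the intermediate value theorem, every $m\in(0,1]$ has the form
$$m=\frac12+\frac{\delta'-\log\cosh(\lambda/2)}{\lambda}$$
for some $\lambda>0$. For that $\lambda$, the process $\mathbb 1_{\tau>j}\exp\big(\lambda\sum_{i\le j}(m-Y_i)\big)$ is a martingale with mean one.

Stop it when the sum first exceeds $u\ge0$. The overshoot is at most $1$, so optional stopping gives
$$\exp(-\lambda(u+1))\le P(Z_m>u)\le\exp(-\lambda u).$$
Hence $1/\lambda-1\le\mathbb EZ_m\le1/\lambda$. The objective in Eq. (9) is therefore within $C\delta$ of
$$\frac12-\frac{a+\log\cosh(\lambda/2)}{\lambda},\qquad a=C\delta-\delta'\sim(C-1)\delta .$$

The function $\log\cosh(\lambda/2)/\lambda$ is increasing, and it is asymptotic to $\lambda/8$ at zero. So the infimum of the last fraction is $(1+o(1))\sqrt{a/2}$. It is approached at $\lambda=\sqrt{8a}$, where $m\to1/2$ is feasible. This gives $\lim_{\gamma\to1}\underline J=\frac12-(1+o(1))\sqrt{(C-1)\delta/2}$. By symmetry, $\overline J=1-\underline J$. $\square$
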